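# A Basis Exchange Proof of the Guang–Fu Bound for Random Linear Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random linear network coding lets nodes encode without knowing the network, at the risk that some sink cannot decode. Guang and Fu gave a tight upper bound on this failure probability for single-source acyclic multicast networks, at rates up to the minimum cut capacity. We give a short, self-contained proof of their bound in their model, where sinks do not relay. As their argument does implicitly, we require the factors in the bound to be nonnegative, and we show that this condition cannot be omitted. The proof draws one channel at a time and lets each sink exchange one vector of a basis. This gives a sharper bound, with one factor per channel, from which theirs follows by a telescoping sum.

## I. Introduction

Ahlswede *et al.* [1] showed that coding inside a network achieves the multicast capacity, and Li *et al.* [2] showed that linear codes suffice. Jaggi *et al.* [3] constructed such codes channel by channel, keeping a basis for each sink. Ho *et al.* [4] analyzed randomly chosen codes by counting zeros of a polynomial, a method refined by Geil *et al.* [5]. Balli *et al.* [6] instead followed cuts of channel-disjoint paths from node to node. Guang and Fu developed that approach into tight bounds on the failure probability, first at one sink [7] and then for the whole network [8].

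This paper gives a simpler proof of the main theorem of [8]. We borrow the procedure of [3] and change one rule. In [3], a new channel must replace its predecessor on a path, and for a random channel over a field of size $q$ this fails with probability $1/q$. We let it replace *any* channel of the basis that enters its tail. With $h$ candidates, the exchange fails with probability $q^{-h}$. This observation and the union bound are the only probability estimates we need.

We use the model of [7], [8]. The network is a finite acyclic directed graph $G=(V,E)$, whose edges are called channels and may be parallel. The sets of channels entering and leaving a node $v$ are $In(v)$ and $Out(v)$. There is one source $s$ and a set $T$ of $l$ sinks. Sinks have no outgoing channels, and the remaining nodes are called internal. The rate $w\ge 1$ is at most the minimum cut capacity from $s$ to each sink.

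Let $\mathcal F$ be a field with $q$ elements. The set $In(s)$ consists of $w$ imaginary channels, whose global encoding kernels are the standard basis of $\mathcal F^w$. A channel $e\in Out(v)$ has the kernel
$$f_e=\sum_{d\in In(v)}k_{d,e}f_d. \tag{1}$$
In random linear network coding, the coefficients $k_{d,e}$ are independent and uniform on $\mathcal F$. A sink $t$ can decode exactly when the kernels of $In(t)$ span $\mathcal F^w$.

**Definition 1.**

- The *failure probability for the network*, $P_e$, is the probability that some sink cannot decode.
- The *failure probability at sink $t$*, $P_{e_t}$, is the probability that $t$ cannot decode.

## II. Failure Probability for Networks

For each sink $t$, fix any $w$ channel-disjoint paths from $s$ to $t$, which exist by Menger's theorem. Let $E_t$ be the set of their channels. We say that $t$ *uses* these channels. List $s$ and the internal nodes on all the chosen paths in a topological order $s=i_0,i_1,\dots,i_R$.

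Let $M_k$ be the set of sinks that use a channel leaving $i_k$. Let $N_k\subseteq M_k$ consist of the sinks for which $k$ is the largest such index. Put $m_k=|M_k|$ and $n_k=|N_k|$, as in [8]. Every sink lies in exactly one $N_k$, and $M_R=N_R$.

**Theorem 1** (Guang and Fu [8, Theorem 1]). *Let $a=1-\prod_{h=1}^{w}(1-q^{-h})$, and suppose that $(m_k-n_k)a\le 1$ for all $k$. Then*
$$P_e\le 1-(1-a)^l\prod_{k=0}^{R-1}\bigl[1-(m_k-n_k)a\bigr].$$

The hypothesis says only that the brackets are nonnegative; see Remark 3. We deduce the theorem from a bound with one factor per channel.

Order $E$ so that at every node the incoming channels precede the outgoing ones. If $t$ uses $c$ channels leaving a node, label them $c,c-1,\dots,1$ in this order, and write $h_t(e)$ for the label of $e$. Set
$$x_{t,e}=\begin{cases}q^{-h_t(e)},&e\in E_t,\\ 0,&e\notin E_t,\end{cases}\qquad\quad y_e=\sum_{t\in T}x_{t,e}.$$

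**Lemma 2.** *For every field size,*
$$1-P_e\ \ge\ \prod_{e\in E}\max\{0,\,1-y_e\}.$$

*Proof.* Each sink $t$ keeps a set $B_t$ of $w$ channels whose kernels form a basis, starting with $B_t=In(s)$. Draw the coefficients one channel at a time, in order. When $e\in Out(v)$ is drawn, each sink $t$ that uses $e$ expands $f_e$ in its basis. It then exchanges for $e$ the first channel of $B_t\cap In(v)$ at which $f_e$ has a nonzero coordinate. This preserves the basis property. If some such sink finds no channel to exchange, the process stops.

Counting imaginary channels, the paths of $t$ enter and leave each node $v\ne t$ equally often. The entering channels all join $B_t$ before any channel leaving $v$ is drawn, and one is removed for each channel of $E_t$ leaving $v$. Hence exactly $h_t(e)$ of them remain when $e\in E_t\cap Out(v)$ is drawn, and none remains at the end. So if the process never stops, it ends with $B_t\subseteq In(t)$ for all $t$, and every sink decodes.

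Fix any outcome of the earlier draws for which the process reaches $e\in Out(v)$, and let $t$ use $e$. By (1), the coordinate of $f_e$ at $b\in B_t\cap In(v)$ is $k_{b,e}$ plus a linear combination of the $k_{d,e}$ with $d\notin B_t$. These $h_t(e)$ coordinates are therefore independent and uniform, and they all vanish with probability $x_{t,e}$. By the union bound, the process passes $e$ with conditional probability at least $\max\{0,1-y_e\}$. Multiplying over the channels proves the lemma. ∎

*Proof of Theorem 1.* The labels of a sink $t$ at a node $v$ are distinct elements of $\{1,\dots,w\}$. Hence, for every $D\subseteq Out(v)$,
$$1-\prod_{e\in D}(1-x_{t,e})\le a,$$
and in particular $x_{t,e}\le a$. Suppose that at most $\mu$ sinks use channels of $D$, where $\mu a\le1$. Then $x_{t,e}\le y_e\le 1$ on $D$. With $d$ and $e$ ranging over $D$, telescoping gives
$$\begin{aligned}
1-\prod_e(1-y_e)&=\sum_t\sum_e x_{t,e}\prod_{d<e}(1-y_d)\\
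&\le\sum_t\sum_e x_{t,e}\prod_{d<e}(1-x_{t,d})
=\sum_t\Bigl[1-\prod_e(1-x_{t,e})\Bigr]\le\mu a.
\end{aligned}$$
Thus $D$ contributes a factor of at least $1-\mu a$ to the product in Lemma 2.

Now partition the used channels leaving $i_k$. Those used by a sink $t\in N_k$ all end at $t$, so no other sink uses them, and they form a set with $\mu=1$. The rest form a set with $\mu=m_k-n_k$, which is empty when $k=R$. Over all $k$, the $l$ sets of the first kind give $(1-a)^l$, and those of the second kind give the brackets. Unused channels contribute $1$. ∎

**Remark 3.** The nonnegativity condition is not written in [8], but the proof there uses it when multiplying lower bounds. Without it the inequality is false. Take $w=1$ and $q=2$, so that $a=1/2$. Let the network be a chain $s\to i_1\to i_2$ with one channel from $i_2$ to each of four sinks. Both brackets equal $-1$, so the formula would give $P_e\le 15/16$. But all sinks decode exactly when all six coefficients are nonzero, so $P_e=63/64$. If negative brackets are read as zero, Theorem 1 holds for every field, since the additional cases assert only $P_e\le1$.

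**Remark 4.** The proof in [8] moves each cut across a whole node at once. It therefore needs a lemma on completing a subspace with several random vectors, and a conditional independence argument to separate the sinks of $N_k$ from the others. Exchanging one vector at a time removes both steps: Lemma 2 treats all sinks and channels alike, and $N_k$ enters only when factors are grouped. The two proofs share the tracking of a basis along the paths, the union bound, and the fact that a channel into a sink serves that sink alone.

With $1/q$ in place of each $q^{-h_t(e)}$, Lemma 2 follows from the analysis in [3]. To our recollection, that form appears as the flow bound in [9]. It is too weak to give Theorem 1 for $w\ge2$, because a sink with $w$ paths through a node is charged $(1-1/q)^w<1-a$.

**Remark 5.** Lemma 2 can be strictly stronger than Theorem 1. Consider the butterfly network with $w=2$. Both sinks use the two source channels and the bottleneck channel, which have $y_e=2/q^2$, $2/q$ and $2/q$, respectively. The other six channels have $y_e=1/q$. Hence
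$$1-P_e\ge(1-2/q^2)(1-2/q)^2(1-1/q)^6.$$
For $q=4$ this is about $0.039$, whereas Theorem 1 gives $(1-a)^2(1-2a)^4\approx0.013$.

## III. Failure Probability at Sink Node

The bound for a single sink, proved by a separate cut argument in [7, Theorem 2] and restated in [8], is a special case of the same lemma.

**Corollary 6.** *Fix $t\in T$ and let $c_v=|E_t\cap Out(v)|$. For every field size,*
$$P_{e_t}\le 1-\prod_{v\in V}\prod_{h=1}^{c_v}(1-q^{-h}).$$

*Proof.* Apply Lemma 2 with $t$ as the only sink. The nonzero values of $y_e$ on $Out(v)$ are $q^{-c_v},\dots,q^{-1}$. ∎
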